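# PARALLEL FACTOR ANALYSIS BY SIMULTANEOUS DIAGONALIZATION: THE EXACT RANK BOUND IN LARGE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine exactly when the linear independence condition behind De Lathauwer's closed-form Parallel Factor Analysis holds for a generic $(I_1\times I_2\times I_3)$ tensor of rank $R\leqslant I_3$, provided that $I_1$ and $I_2$ exceed an absolute constant. It holds if and only if $R(R-1)\leqslant I_1(I_1-1)I_2(I_2-1)/2$. This bound was announced in 2005, but its published proof is flawed. For the same dimensions we find the exact rank of the underlying linear system beyond the bound, and the exact threshold when unstructured terms are present.

## 1. INTRODUCTION

A Parallel Factor (PARAFAC) decomposition writes an $(I_1\times I_2\times I_3)$ tensor as a sum of as few rank-1 terms as possible:

$$\mathcal A=\sum_{r=1}^R a_r\circ b_r\circ c_r. \tag{1}$$

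For $R\leqslant I_3$, De Lathauwer [1, 2] reduced the computation of (1) to a linear system followed by a simultaneous matrix diagonalization. The reduction requires $\binom R2$ tensors to be linearly independent in a space of dimension $N=\binom{I_1}2\binom{I_2}2$. It can therefore apply only if

$$R(R-1)\leqslant I_1(I_1-1)I_2(I_2-1)/2. \tag{2}$$

According to [1, 2], condition (2) is also sufficient for generic factors. However, Johnston, Lovitz and Vijayaraghavan gave a counterexample to the key lemma of the proof [3, Appendix A]. They established sufficiency for $R\leqslant (I_1-1)(I_2-1)/4$. Dastidar, Weicht and Wein [4] reached $R\leqslant (I_1-1)(I_2-2)/2$. They conjectured, on numerical evidence, that counting equations gives the true threshold, which is about $I_1I_2/\sqrt2$. Both papers also allow terms without rank-1 structure. Uniqueness alone is known up to $R=(I_1-1)(I_2-1)$ [5], and methods based on larger linear systems are studied in [6, 7].

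In this paper we prove that the count is exact, with no error term, whenever $\min(I_1,I_2)$ exceeds an absolute constant. The ratio of $I_1$ to $I_2$ is unrestricted. The constant is large and we do not compute it. Formats in which $I_1$ or $I_2$ is small are not covered.

The proof splits one mode into blocks, as is done for secant varieties in [8, 9]. It then moves surplus equations between blocks, in the spirit of the differential Horace method [10]. Inside a block we differentiate a kernel vector and pair it with a cokernel vector, an idea familiar from general quiver representations [11].

Section 2 states the results. Section 3 treats thin blocks, Section 4 describes the splitting, and Section 5 completes the proof. "Generic" means outside a proper algebraic subset. We work over $\mathbb C$. Our conclusions assert that certain polynomials are nonzero, so they also hold with probability one for real factors drawn from a density.

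## 2. THE CASE $R\leqslant I_3$

We first recall the reduction of [1]. Put $X_r=a_rb_r^T$, and assume that both $\{X_r\}$ and $\{c_r\}$ are linearly independent. Let $E_1,\dots,E_R$ be a basis of the span of the matrix slices of $\mathcal A$. Then $X_r=\sum_s w_{sr}E_s$ for a nonsingular matrix $\mathbf W$. Define

$$(\Phi(X,Y))_{ijkl}=x_{ik}y_{jl}+y_{ik}x_{jl}-x_{il}y_{jk}-y_{il}x_{jk}.$$

We have

$$\mathcal V_{tu}:=\Phi(X_t,X_u)=(a_t\wedge a_u)\otimes(b_t\wedge b_u).$$

Consider the following system in a symmetric matrix $\mathbf M$:

$$\sum_{r,s}m_{rs}\,\Phi(E_r,E_s)=0. \tag{3}$$

The matrix $\mathbf M=\mathbf W\mathbf\Lambda\mathbf W^T$ solves (3) iff $\sum_{t,u}\lambda_{tu}\Phi(X_t,X_u)=0$. If $\{\mathcal V_{tu}\}_{t<u}$ is linearly independent, the solutions are exactly those with $\mathbf\Lambda$ diagonal. Simultaneous diagonalization of a basis of solutions then gives $\mathbf W$, and hence (1).

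**Theorem 1** *There is an absolute constant $n_0$ with the following property. If $\min(I_1,I_2)\geqslant n_0$, then for every $R$ and generic $a_r,b_r$,*

$$\dim\operatorname{span}\{\mathcal V_{tu}\}_{t<u}=\min\left\{\tbinom R2,\ N\right\}.$$

*In particular, the $\mathcal V_{tu}$ are linearly independent iff (2) holds.*

The theorem covers ranks above the bound as well. This allows us to treat unstructured terms.

**Theorem 2** *Let $\min(I_1,I_2)\geqslant n_0$ and $0\leqslant S\leqslant R\leqslant I_1I_2$. Let $X_1,\dots,X_S$ be generic rank-1 matrices, and let $X_{S+1},\dots,X_R$ be generic matrices. Then the solutions of (3) are exactly the matrices $\mathbf W\operatorname{diag}(\lambda_1,\dots,\lambda_S,0,\dots,0)\mathbf W^T$ iff*

$$\tbinom{R+1}2-S\leqslant N.$$

In that case the $S$ rank-1 matrices again follow by simultaneous diagonalization [3].

*Proof of Theorem 2.* We need the independence of the $\Phi(X_t,X_u)$ with $t<u$ or $t=u>S$. The inequality is clearly necessary.

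Conversely, take generic rank-1 matrices $X_0,\dots,X_R$ and apply Theorem 1 to $R$ and to $R+1$ of them. After renumbering, the $\Phi(X_t,X_u)$ with $1\leqslant t<u$ and the $\Phi(X_0,X_r)$ with $r>S$ are jointly independent. For $r>S$, replace $X_r$ by $X_r+\varepsilon X_0$. Then $\Phi(X_r,X_r)$ becomes $2\varepsilon\Phi(X_0,X_r)$, so the required independence holds for small $\varepsilon\ne0$. ∎

## 3. THIN BLOCKS

Let $A=\mathbb C^m$, $V=A\otimes\mathbb C^2$ and $V'=A\otimes\mathbb C^\tau$, with $\tau\in\{2,3\}$. Define a bilinear product on $V\times V'$ by

$$(a\otimes b)*(a'\otimes b')=(a\wedge a')\otimes b\otimes b'\ \in\ \mathcal N:=\Lambda^2A\otimes\mathbb C^2\otimes\mathbb C^\tau.$$

Call $(P,P')$ *$\eta$-critical* if $|P-\sqrt2\,m|\leqslant\eta m$ and $|P'-\tau m/\sqrt2|\leqslant\eta m$. The *support* of a subspace of $A\otimes\mathbb C^j$ is the smallest $A_0\subset A$ such that $A_0\otimes\mathbb C^j$ contains it.

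Throughout this section $m$ is sufficiently large. In Lemmas 1 and 2, $U\subset V$ and $U'\subset V'$ are generic subspaces with $\eta_0$-critical dimensions $(P,P')$. Here $\eta_0\leqslant10^{-5}$ is a sufficiently small absolute constant.

**Lemma 1** *Every nonzero $M\in U\otimes U'$ in the kernel of $*$ has rank at least $(\sqrt2-10^{-5})m$.*

*Proof.* Such an $M$ consists of $\tau$ pairs $(S_1,S_2)$ of symmetric matrices. Their column pairs $(S_1x,S_2x)$ span a subspace $E\subset U$ of dimension $\rho=\operatorname{rank}M$. For fixed $M$, the inclusion $M\in U\otimes U'$ imposes

$$\rho(2m-P)+\rho(\tau m-P') \tag{4}$$

conditions on $(U,U')$. We show that $M$ depends on fewer parameters when $0<\rho\leqslant(\sqrt2-10^{-5})m$.

By Kronecker's classification of pencils [12], after a change of basis in $\mathbb C^2$, the space $E$ and its support split into blocks of three types:

| Block | Support | Elements of $E$ | Dimension |
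|---|---|---|---|
| $\mathsf B_d$ | $\mathbb C^{d+1}$ | $((x_0,\dots,x_d),(x_1,\dots,x_{d+1}))$ | $d+2$ |
| $\mathsf T$ | $\mathbb C^\ell$ | $(x,Tx)$ | $\ell$ |
| $\mathsf F_j$ | polynomials in $\zeta$ of degree $\leqslant j$ | $(g,\zeta g)$, $\deg g<j$ | $j$ |

Let there be $\nu$ blocks $\mathsf B$ and $\phi$ blocks $\mathsf F$. The support has dimension $\alpha=\rho-\nu+\phi\leqslant m$. Let $z$ be the dimension of the centralizer of $T$.

The generic space $U$ contains no plane $a\otimes\mathbb C^2$, since $2(2m-P)>m$. It meets every $A\otimes b$ with $b\ne0$ in dimension $P-m$. Hence all $d\geqslant1$, we have $\nu\leqslant P-m$, and the eigenspaces of $T$ have dimension at most $P-m-\nu$. It follows that $z\leqslant\ell(P-m-\nu)$.

Cut a pair $(S_1,S_2)$ along the blocks. Each piece has its rows in one block and its columns in one block.

- If the rows lie in $\mathsf B_d$, the piece is a sequence of vectors $x_0,\dots,x_{d+1}$ whose consecutive pairs lie in the other block. This leaves $d+d'+2$ parameters for $\mathsf B_{d'}$ and $\ell$ for $\mathsf T$. For $\mathsf F_j$ we have $x_i=\zeta^ix_0$, which leaves $(j-d)_+$ parameters.
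- The piece $(\mathsf T,\mathsf T)$ satisfies $S_2=TS_1=S_1T^T$, which leaves $z$ parameters.
- The pieces $(\mathsf F,\mathsf T)$ and $(\mathsf F,\mathsf F)$ vanish, because $S_1(\zeta)(\zeta-T^T)=0$, resp. $(\zeta-\zeta')S_1(\zeta,\zeta')=0$.

Let $H$ be the sum of these numbers over ordered pairs of blocks. If $T$ is split into Jordan blocks, the diagonal pieces contribute at most $2\rho$ to $H$. By symmetry, $(S_1,S_2)$ therefore has at most $H/2+\rho$ parameters.

The columns must span $E$, so all $j\geqslant2$. Moreover, among the columns indexed by one block $\mathsf B$, only the first can have nonzero constant terms in the blocks $\mathsf F$. Thus

$$\phi\leqslant\tau\nu,\qquad \rho\geqslant3\nu+2\phi+\ell.$$

For a given canonical form, $E$ depends on $\alpha m-H'$ parameters, where $H'$ is the dimension of the space of endomorphisms of the support that preserve $E$. The eigenvalues of $T$ add at most $\rho$ parameters. The maps from a summand with dimensions $(\alpha_1,\rho_1)$ to one with dimensions $(\alpha_2,\rho_2)$ form a space of dimension at least $\alpha_1\alpha_2-\rho_1(2\alpha_2-\rho_2)$. Therefore

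$$H'\geqslant\nu^2+\phi^2+z+\sum_{\mathsf F_j,\mathsf B_d}(j+d+1).$$

Using $2(j-d)_+-(j+d+1)\leqslant j-4$ and $j\geqslant 2$, we obtain

$$H-H'\leqslant2\nu\rho-3\nu^2-6\nu\phi-\phi^2,\qquad H\leqslant2\nu(\rho-\nu)+z.$$

In total $M$ has at most $\alpha m+(H-H')+(\tau-2)H/2+4\rho$ parameters.

Now divide $\rho,\nu,\phi$ by $m$ and put $\theta=\sqrt2-1$. The excess of (4) over the number of parameters is at least $m^2(\Delta-O(\eta_0+1/m)\rho)$, where $\Delta=F+(\tau-2)G$ and

$$F=\theta^2\rho+\nu-\phi-2\nu\rho+3\nu^2+6\nu\phi+\phi^2,$$

$$2G=(1-\theta)\rho-2\nu(\rho-\nu)-(\rho-3\nu-2\phi)(\theta-\nu).$$

Assume first that $\nu\leqslant\theta$. Since $\Delta$ is affine in $\rho$, we examine the two ends of the range $3\nu+2\phi\leqslant\rho\leqslant1+\nu-\phi$.

*Lower end.* Here

$$F\geqslant1.51\nu-0.66\phi+(\phi+3\nu)(\phi-\nu),\qquad F+G\geqslant2.39\nu-0.072\phi-5\nu^2.$$

The product in the first bound is nonnegative if $\phi\geqslant\nu$, and at least $-0.42(3\nu-2\phi)$ otherwise. With $\phi\leqslant\tau\nu$ we get $\Delta\geqslant0.1\nu\geqslant\rho/90$ for both values of $\tau$.

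*Upper end.* Here

$$F=(\theta-\nu)^2+\phi(\phi+8\nu-1-\theta^2),\qquad G\geqslant(\theta-\nu)(\nu+\theta/2).$$

If $\nu\geqslant0.147$, then $\Delta\geqslant(\theta-\nu)^2+\phi^2$. If $\nu\leqslant0.147$, then $(\theta-\nu)^2\geqslant0.071$ and $G\geqslant0.055$. Since $\nu\geqslant\phi/\tau$, the second term of $F$ is at least $-0.069$ for $\tau=2$ and at least $-0.094$ for $\tau=3$. So $\Delta\geqslant0.002$.

Hence $\Delta\geqslant\rho/1000$ for $\nu\leqslant0.147$. For larger $\nu$, $\Delta$ is positive except at $(\nu,\phi,\rho)=(\theta,0,\sqrt2)$. By compactness, $\Delta/\rho$ is bounded below by a positive constant for $0<\rho\leqslant\sqrt2-10^{-5}$. By continuity this persists for $\nu\leqslant\theta+\eta_0$. The excess is thus positive for small $\eta_0$ and large $m$. ∎

**Lemma 2** *Every subspace $E\subset U$ of codimension at most $10^{-4}m$ satisfies $U*U'+E*V'=\mathcal N$.*

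*Proof.* Write $\operatorname{sp}(L)$ for the dimension of the support of $L$. Suppose that $L\subset U^\perp$ has dimension $q$ and $\operatorname{sp}(L)=\alpha$. Counting parameters gives $qP\leqslant\alpha(m-\alpha)+q(2\alpha-q)\leqslant\alpha m$, so

$$\operatorname{sp}(L)\geqslant1.41\dim L. \tag{5}$$

Similarly, suppose that subspaces of $U^\perp$ and $U'^\perp$, of dimensions $q$ and $q'$, are supported in one space of dimension $\alpha\leqslant0.0011m$. Then $qP+q'P'\leqslant\alpha(m+2q+\tau q')$, so

$$\alpha\geqslant1.41q+0.705\,\tau q'. \tag{6}$$

Let a nonzero functional $Q$ annihilate $U*U'+E*V'$. View it as a bilinear form on $V\times V'$ with $2\times\tau$ skew-symmetric blocks. Let $L\subset V^*$ and $L'\subset V'^*$ be its column and row spaces. They have the same dimension $\rho$ and the same support, of dimension $\alpha$.

Put $\delta(Y)=\operatorname{sp}(Y)-\dim Y$. Then $\delta(Y+Z)\leqslant\delta(Y)+\delta(Z)-\delta(Y\cap Z)$. By skew-symmetry, the image $L_j$ of each block column has $\delta(L_j)=0$, and the same holds for block rows. Since $L_j\subset E^\perp$, (5) gives $\dim L_j\geqslant1.41(\dim L_j-10^{-4}m)$. Hence $\alpha\leqslant0.0011m$.

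Let $q=\dim(L\cap U^\perp)$ and $q'=\dim(L'\cap U'^\perp)$. As $Q(U,U')=0$, we have $\rho\leqslant q+q'$. Every $Y\subset L$ therefore satisfies

$$\operatorname{sp}(Y)\geqslant\max\{1.41(\dim Y-q'),\ \tfrac12\dim Y\},$$

which implies $\delta(Y)\geqslant-0.8q'$. Likewise, by (6), every $Y\subset L'$ satisfies $\operatorname{sp}(Y)\geqslant\max\{0.705\tau(\dim Y-q),\ \dim Y/\tau\}$, which implies $\delta(Y)\geqslant-0.8q$.

Adding the block columns one at a time gives $\alpha-\rho\leqslant0.8(\tau-1)q'$. Adding the two block rows gives $\alpha-\rho\leqslant0.8q$. Averaging, we find $\alpha\leqslant1.4q+(0.6+0.4\tau)q'$. This contradicts (6), because $q+q'>0$. ∎

Fix $\eta=\eta_0/10$. A *cell* consists of rank-1 *sources* $X_1,\dots,X_P\in V$ with span $U$, rank-1 *targets* $Y_1,\dots,Y_{P'}\in V'$, and a subspace $K_s\subset U$ for each target. We impose three conditions.

(i) $(P,P')$ is $\eta$-critical. The sources and targets are generic, except that some disjoint pairs $(X_r,Y_s)$ share their factor in $A$. For such a pair, $X_r\notin K_s$.

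(ii) All but at most $\eta m$ targets are *free*: they are unpaired, and they are chosen generically after all the $K_s$ have been fixed.

(iii) The $K_s$ of the free targets contain one common set of at least $P-\eta m$ sources. At least $(\tau-1)m$ of these $K_s$ equal $U$.

The $K_s$ may depend in any way on the sources and on the non-free targets.

**Lemma 3** *For every cell, the map $\bigoplus_sK_s\to\mathcal N$, $(w_s)\mapsto\sum_sw_s*Y_s$, has maximal rank.*

*Proof.* The tangent space to the rank-1 cone in $V'$ has codimension $(\tau-1)(m-1)$. Together with that many generic rank-1 elements, it spans $V'$. By differentiation, the span of more than $(\tau-1)(m-1)$ generic rank-1 elements is therefore a generic subspace. The same holds in $V$, with $\tau=2$.

Suppose that $M=\sum w_s\otimes Y_s\ne0$ is in the kernel. Number the pairs as $X_l=a_l\otimes b_l$, $Y_l=a_l\otimes b'_l$, and let a bar denote reduction modulo the span of the $a_l$. The unpaired sources and targets give independent generic subspaces $\bar U,\bar U'$ with $\eta_0$-critical dimensions.

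We claim that $\bar M\neq0$. Otherwise

$$M=\sum_l(u_l\otimes Y_l+X_l\otimes u_l')+\sum_{l,l'}M_{ll'}X_l\otimes Y_{l'},$$

where $u_l,u'_l$ are combinations of unpaired elements. The terms with exactly one factor $a_l$ force $\bar u_l=\bar a\otimes b_l$ and $\bar u'_l=\bar a\otimes b'_l$ for some $\bar a$. Membership in $\bar U$ and $\bar U'$ puts more than $m$ generic linear conditions on $\bar a$, so $u_l=u'_l=0$. The coefficient of $a_l\wedge a_{l'}$ then gives $M_{ll'}=0$ for $l\neq l'$, and (i) gives $M_{ll}=0$. This proves the claim.

By Lemma 1, the $w_s$ of the free targets span a subspace $E$ of codimension at most $(10^{-5}+4\eta)m$ in $U$.

The rank of the map is locally constant in the free targets, so $M$ extends to a local family of kernel vectors. Differentiating with respect to a free $Y_s$ shows that $w_s*\dot Y_s$ lies in the image for every tangent vector $\dot Y_s$. So does $w_s*Y_{s'}$ whenever $K_{s'}=U$. By (iii) and the first paragraph, the image contains $E*V'$.

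It also contains $U^-*U'^-$, where $U^-$ is spanned by the common sources of (iii) and $U'^-$ by the free targets. Lemma 2, applied to $E\cap U^-$, shows that the map is surjective. ∎

Next we join cells. The *room* of a cell is $\dim\mathcal N-\sum\dim K_s$. A *strip* lives in $\bigoplus_j\Lambda^2A\otimes\mathbb C^2\otimes B_j$, with $\dim B_j\in\{2,3\}$, and has two ingredients.

- For each $j$ there is a cell with nonnegative room that satisfies (i)–(iii) with $\eta/4$ in place of $\eta$. Some sources are shared by all cells. The free targets of a cell are independent of the data of the other cells.
- There are additional *movable* targets $a\otimes\beta$, with $\beta$ generic in $\bigoplus B_j$. Each has a subspace $K$ of the span of the shared sources, fixed before the free targets. Its *weight* is $\dim K$. Its factor $a$ is generic, or is paired with a shared source as in (i).

**Lemma 4** *Let $\gamma$ be the largest room in a strip. The map of the strip has maximal rank if*

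*(a) every movable target has weight at least $4\gamma/(\eta m)$, or*

*(b) there are at most $m$ movable targets, and at least $9/\eta$ cells have room at least $\gamma/2$.*

*Proof.* We may specialize the vectors $\beta$. In case (b), distribute the movable targets of weight below $4\gamma/(\eta m)$ over the cells with room at least $\gamma/2$, at most $\eta m/8$ to each. The rooms stay nonnegative.

Now treat the cells in order. A cell with room zero is bijective by Lemma 3. Otherwise, add movable targets until its room first becomes nonpositive. By Lemma 3, the cell is injective without the last of them and surjective with it. Its kernel thus projects isomorphically onto a subspace $K'$ of the last $K$.

Confine the other added targets to this cell, but let the last one keep a generic component in the later cells. Eliminating the cell leaves a shorter strip with $K'$ in place of $K$. This $K'$ does not depend on the later free targets.

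Each cell receives at most $\eta m/4+2$ targets in this process, so (i)–(iii) remain valid. If the movable targets run out, the whole map is injective. If the cells run out, it is surjective. ∎

## 4. SPLITTING ONE MODE

Assume that $m=I_1\geqslant I_2=n$, and put $\mu=\binom m2^{1/2}$. Write $\mathbb C^n=\bigoplus B_i$ and divide the $R$ terms into groups. Group $i$ has $R_i$ linearly independent terms $X_r$, all with $b_r\in B_i$. We assume that the $\mathcal V_{tu}$ inside group $i$ span $\Lambda^2A\otimes\Lambda^2B_i$.

The *star* $K_r$ of a term $r$ is the space of all combinations $w$ of earlier terms of its group such that $\Phi(w,X_r)$ lies in the span of the $\mathcal V_{tu}$, $t<u<r$, of that group. Its *weight* is $\dim K_r$. The weights in a group add up to the number of independent relations inside the group. A star is *full* if it contains all earlier terms of its group.

For each term $r$ of group $i$, choose $\beta_r\in\bigoplus_{j\ne i}B_j$.

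**Lemma 5** *Replace each $b_r$ by $b_r+\varepsilon^{R+1-r}\beta_r$. For small $\varepsilon\neq0$, the dimension of the span of the resulting $\mathcal V_{tu}$ is at least $\sum_i\dim(\Lambda^2A\otimes\Lambda^2B_i)$ plus the rank of the family*

$$\Phi(X_r,X_s)\ \ (r,s\text{ in different groups}),\qquad \Phi(K_r,\,a_r\otimes\beta_r)\ \ (\text{all }r). \tag{7}$$

*Proof.* Extend each basis vector $w$ of $K_r$ to a relation among the terms up to $r$ in its group. After the perturbation, this combination equals $\varepsilon^{R+1-r}\Phi(w,a_r\otimes\beta_r)$ plus terms of higher order. Rescale it and let $\varepsilon\to0$. Rank cannot increase in the limit, and the limit vectors (7) lie outside the diagonal blocks. ∎

On the *block* $(i,j)$, that is, on $\Lambda^2A\otimes B_i\otimes B_j$, the map $\Phi$ agrees with $*$ up to sign. A star can be read in two ways.

- Seen from its own group, it is a target $a_r\otimes\beta_r$ with subspace $K_r$.
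- If $\beta_r$ is generic in one $B_j$, we say that the star is *sent* to group $j$. Seen from group $j$, a full star is then an extra source $a_r\otimes\beta_r$. It belongs to the subspaces of the targets that precede $r$.

Both readings respect the pairing condition in (i).

Suppose that $\dim B_i=2$ and that the group is generic with $R_i\geqslant m$. Its first $m$ terms give a basis of $\Lambda^2A\otimes\Lambda^2B_i$. The nonzero stars are therefore full, with weights $m,\dots,R_i-1$ and total weight $\sigma_i=\binom{R_i}2-\mu^2$.

## 5. PROOF OF THEOREM 1

Fix a sufficiently large odd constant $h$, and let $n$ be sufficiently large in terms of $h$. The constants in $O(\cdot)$ do not depend on $h$. Put

$$k=\lfloor2\mu\rfloor,\qquad f=2\mu-k.$$

Let $\tau\in\{2,3\}$ have the parity of $n$. The *seed* consists of $R_*=\lfloor\tau\mu-4m/h\rfloor$ generic terms with $b_r$ in a $\tau$-dimensional space $B_*$.

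Its $\mathcal V_{tu}$ span $\Lambda^2A\otimes\Lambda^2B_*$. For $\tau=3$ this is seen from the $2m$ terms $a_l\otimes b_l$ and $a_l\otimes b$, where the $a_l$ form a basis, the $b_l$ are generic in a plane, and $b$ lies outside that plane. The seed thus has $\kappa=\binom{R_*}2-\mu^2\binom\tau2$ relations, and $0.99\mu^2\leqslant\kappa\leqslant2\mu^2$.

We distinguish three cases. Cases 1 and 3 make up Theorem 1, and Case 2 is used in Case 3.

- **Case 1:** $fn\leqslant0.69m$.
- **Case 2:** $f>0.69$ and $0.24m\leqslant n\leqslant0.36m$. Here the first $R_*$ terms are required to form a seed, and we prove that the span has dimension $\min\{\binom R2-\kappa,N\}$.
- **Case 3:** $fn>0.69m$. Hence $f>0.69$ and $n>0.69m$.

Let $e=\binom R2-N$, or $e=\binom R2-\kappa-N$ in Case 2. It suffices to treat the largest $R$ with $e\leqslant0$ and the next value of $R$. Then $|e|\leqslant R$ and $R=\mu(n-\frac12)+O(m/n)$. We will arrange that (7) has maximal rank.

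### 5.1. The groups

Group 0 has $\dim B_0=t$. All other groups have $\dim B_i=2$. Among them are $h$ *hubs* and $p=(n-t)/2-h$ *ordinary* groups. Each ordinary group has $k$ terms.

Put $\delta_i=\mu\dim B_i-R_i$, and let $D$ be the sum of $\delta_j$ over the hubs. Then

$$\delta_0+D+pf=\mu/2+O(m/n). \tag{8}$$

In Cases 1 and 2, group 0 is the seed and $t=\tau$. The hubs share the remaining terms as equally as possible.

In Case 3, choose $t=0.35n+O(1)$ with the parity of $n$. Each hub has $\lfloor2\mu-m/(100h)\rfloor$ terms. Group 0 takes the rest, and consists of a seed followed by generic terms in $A\otimes B_0$.

In all cases $0.007m\leqslant D\leqslant0.36m$. In Case 3, (8) also gives

$$2t\mu^2-(k+1)R_0\geqslant2\mu\big(\delta_0-(1-f)t/2\big)\geqslant0.02m^2, \tag{9}$$

because $\mu/2-D\geqslant0.343m$ and $pf+(1-f)t/2\leqslant0.325m$.

### 5.2. The stars of group 0

In Cases 1 and 3, sort the seed stars by weight and send them cyclically to the hubs. Each hub receives at most $2.2m/h$ of them, and the weights received differ by $O(m)$. In Case 2, put $\beta_r=0$ on the seed and omit its stars from (7). The perturbation of Lemma 5 then preserves the seed.

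In Case 3, group 0 has further stars. Apply Case 2 to the format $(m,t)$, and let $R'$ be the largest integer with $\binom{R'}2-\kappa\leqslant\mu^2\binom t2$. Then $K_r=0$ for $R_*<r\leqslant R'$, and $K_r$ is full for $r\geqslant R'+2$. Call the stars with $r>R'$ *long*. By (8), there are $pf+D+O(1)$ of them.

From $\kappa\geqslant0.99\mu^2$ and $\mu/t>2$ we get $R'\geqslant\mu(t-\frac12)+1$. Also $R\leqslant\mu(n-\frac12)+\frac32$. Hence $R-R'\leqslant\mu(n-t)+\frac12$, and by integrality

$$R-R'\leqslant(k+1)(p+h).$$

We can therefore send exactly $k+1-R_j$ long stars to each hub $j$, and at most one to each ordinary group. The first long star, which need not be full, goes to a hub.

In all cases, let $d_i$ be $2t\mu^2-R_iR_0$ minus the weight that group $i$ receives from group 0. This is the dimension still to be filled in block $(i,0)$. For ordinary groups, $d_i\geqslant m^2/h$, by the choice of $R_*$ or by (9).

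For a hub $j$, define $d_j^+\geqslant d_j$ in the same way, but ignore the seed stars and the first long star. Full long stars have weight $R_0-O(m)$, so in all cases

$$d_j^+\leqslant2\mu\delta_0+f\mu t+O(m^2/h).$$

Since $\sigma_j=\mu^2-O(m^2/h)$, (8) gives

$$\sigma_j-d_j^+\geqslant2\mu D+\mu f(2p-t)-O(m^2/h)>0. \tag{10}$$

### 5.3. Balancing the blocks

For $i,j\neq0$, put $\gamma_{ij}=4\mu^2-R_iR_j\geqslant0$. Between ordinary groups this has a common value $\gamma\leqslant4\mu f$. If one of the groups is a hub, $\gamma_{ij}$ is of exact order $m^2/h$.

We assign each block to one of its two groups, its *owner*. Block $(i,0)$ belongs to $i$. A block between a hub and an ordinary group belongs to the hub. Each hub owns $(h-1)/2$ of the blocks between hubs. The blocks between ordinary groups are assigned below.

For a hub $j$, put

$$\xi_j=\sigma_j-d_j-\sum_{j'}\gamma_{jj'},$$

where the sum runs over the blocks between hubs that $j$ owns. Let $\xi=\sum\xi_j$. We claim that

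$$\xi_j\geqslant0,\qquad \xi\geqslant p\gamma. \tag{11}$$

The sum over $j'$ equals $2\mu D+O(m^2/h)$. In Cases 2 and 3, (10) then gives $\xi_j\geqslant m^2/40$, and (11) follows from $p\gamma\leqslant1.5m^2$.

In Case 1, the seed and the hubs together have $n_c=2h+\tau$ dimensions and $R_c=\mu(n_c-\frac12)+pf+O(m/n)$ terms. Hence

$$\xi=\tbinom{R_c}2-\mu^2\tbinom{n_c}2\geqslant\mu^2/8+2h\mu pf-O(hm^2/n).$$

The $\xi_j$ differ by $O(hm)$, so (11) holds again.

Write $e=\sum e_i$ over the ordinary groups, with integers $e_i$ that are all nonnegative or all nonpositive and differ by at most one. Then $e_i=O(m)$. If the ordinary group $i$ owns $o_i$ blocks between ordinary groups, put

$$\lambda_i=o_i\gamma+\sum_{j\text{ hub}}\gamma_{ij}+d_i+e_i-\sigma_i. \tag{12}$$

The total count gives $\sum\lambda_i=\xi$ whenever $\sum o_i=\binom p2$.

If $\gamma>0$, solve $\lambda_i=\xi/p$ for real $o_i$ and round them, preserving their sum. By (11), the resulting $\lambda_i$ are nonnegative. If $\gamma=0$, we are in Case 1 and take the $o_i$ as equal as possible. The integers $\lambda_i$ then differ by at most one, so they are again nonnegative. In both situations $\lambda_i=O(hm^2/n)$.

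The $o_i$ differ by at most $0.4p$. Indeed, the ordinary $d_i$ are equal in Cases 1 and 2. In Case 3 they differ by at most $R_0$, and $R_0/\gamma\leqslant0.127n$ while $p=0.325n-O(h)$. Consequently the $l$ smallest $o_i$ have mean at least

$$(p-1)/2-0.4(p-l)\geqslant(l-1)/2.$$

By Landau's theorem [13], integers with sum $\binom p2$ are the out-degrees of a tournament if, for every $l$, the $l$ smallest sum to at least $\binom l2$. So the required assignment of blocks exists. Moreover, every $o_i\geqslant0.09p$.

Choose nonnegative integers $x_{ij}$, for $i$ ordinary and $j$ a hub, with row sums $\lambda_i$ and column sums $\xi_j$. Group $i$ will send to hub $j$ stars of total weight exactly

$$y_{ij}=\gamma_{ij}-x_{ij}.$$

This weight is of order $m^2/h$. By (12), group $i$ keeps weight $d_i+o_i\gamma+e_i\geqslant m^2/(2h)$.

Such disjoint sets of stars exist. The available weights are $m,\dots,k-1$. Two distinct weights in $[m,1.2m]$ can be chosen with any prescribed sum in $[2.01m,2.39m]$, avoiding $O(h)$ weights already used. Seven such pairs therefore attain any residue modulo $m+k-1$. First match the residue of each $y_{ij}$ in this way. Then complete each sum with untouched pairs $\{x,\ m+k-1-x\}$. Only weight $O(hm)$ lies outside untouched pairs, so there are enough of them.

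Finally, give each star kept by a group $i\ne0$ a generic $\beta_r$ in the sum of those $B_j$ for which $i$ owns block $(i,j)$. The family (7) now splits into one part for each owner. The part of a hub has as many vectors as dimensions. The part of an ordinary group has $e_i$ more. Since no two $e_i$ have opposite signs, it remains to prove that each part has maximal rank.

### 5.4. The rank of each part

Maximal rank is an open condition, so we may specialize the parameters differently for each part. Fix an owner $i$.

*The block $(i,0)$.* Let $\Theta$ be the map into this block. It consists of the products between groups $i$ and 0, the stars received from group 0, and the $B_0$-components of the kept stars. We claim that $\Theta$ is injective without the kept stars, and has maximal rank with them.

We view it as a strip. The shared sources are the terms of group $i$ and the long stars it receives, at most $k+1$ in all. The first cell is $B_*$, with the seed as its targets. In Case 3, split a complement of $B_*$ in $B_0$ into planes. Into each plane put $\lfloor2\mu-m/h\rfloor$ of the terms with $R_*<r\leqslant R'$; there are enough of these since $t$ is large in terms of $h$. The other terms of group 0 and the kept stars are movable, and all have weight at least $m$.

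For injectivity, enlarge each received seed star to the span of all other seed terms, and enlarge the first long star to a full one. The seed stars become extra sources of the first cell. Its room is nonnegative, because

$$(2\mu+2.3m/h)(\tau\mu-4m/h)<2\tau\mu^2.$$

All rooms lie between 0 and $O(m^2/h)$, so Lemma 4(a) applies. Without the kept stars there are fewer vectors than dimensions, by the last inequality in Cases 1 and 2 and by (9) in Case 3. The enlarged map is therefore injective, and so is the original one.

Now include the kept stars. An ordinary group receives only full stars, so Lemma 4(a) applies to $\Theta$ itself. For a hub, omit the seed stars and the first long star. By (10) and Lemma 4(a), the remaining map is surjective. This proves the claim.

*The other bl_ocks.* If $\Theta$ is injective, put $K'_r=0$ for all kept stars. Otherwise $\Theta$ is surjective, and its kernel embeds in the direct sum of the kept stars. Let $K'_r\subset K_r$ consist of the $r$th components of the kernel vectors whose later components vanish. Then $\sum\dim K'_r=\dim\ker\Theta$.

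Scale the component of $\beta_r$ outside $B_0$ by $\varepsilon^{R+1-r}$, and argue as in Lemma 5. We are reduced to the other blocks owned by $i$, with at most $m$ movable targets carrying the subspaces $K'_r$. These subspaces do not depend on the terms of any group other than $i$ and 0.

The remaining blocks form a strip whose shared sources are the terms of group $i$. The targets of the cell $(i,j)$ are the terms of group $j$.

- If $i$ is ordinary, there are at least $0.09p$ cells, all with room $\gamma$.
- If $i$ is a hub, the cell of an ordinary group $j$ has the $O(m/h)$ full stars sent by $j$ as extra sources. Its first $m$ targets are free and their subspaces contain all sources, so (iii) holds. Its room is $x_{ji}\geqslant0$. The $(h-1)/2$ cells between hubs have nearly equal rooms of order $m^2/h$, which exceed all $x_{ji}$.

In both situations Lemma 4(b) applies. Thus each part of (7) has maximal rank, and Lemma 5 proves the assertions of Cases 1 and 2. Case 3 uses only Case 2, so Theorem 1 follows. ∎

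## 6. CONCLUSION

When $I_1$ and $I_2$ exceed an absolute constant, the tensors $\mathcal V_{tu}$ generically span a space of the largest possible dimension, for every $R$. For $R\leqslant I_3$, the reduction of PARAFAC to simultaneous diagonalization therefore applies exactly up to the bound (2). With unstructured terms, the threshold is again given exactly by counting equations. Formats with small $\min(I_1,I_2)$ remain open, and the proof gives no estimate of the conditioning of (3).
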